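# Cross Validation and Chebyshev Nodes for the Squared Exponential Model on a Regular Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic function is observed on a regular grid with $m+1$ levels in each of $d$ coordinates. It is modeled as a mean zero Gaussian process with squared exponential covariance and no nugget, and the $d$ range parameters are estimated over a fixed compact set. For finite sums of axis-aligned Gaussians multiplied by entire functions of order less than two, we find the exact exponential rates in $m$ of the likelihood, the leave-one-out criterion, the prediction error and the estimated prediction error. Suppose in particular that the response is a mixture of isotropic Gaussians with at least $\max(d,2)$ distinct widths and that the compact set is large enough. Then the cross validation estimates of the inverse ranges converge, up to order, to the $d$ distinct zeros of a Chebyshev polynomial, whereas the maximum likelihood estimates have a common limit. For these mixtures, cross validation attains the best exponential rate of prediction when $d=1$. When $d\ge2$, its integrated squared error exceeds the best attainable by a factor of at least $\{1+\cos(\pi/2d)-o(1)\}^m$. We determine which estimator has the better rate and which is calibrated on the exponential scale. The results explain a loss of symmetry found numerically by Xu and Stein. Leaving out slices of the grid instead of points restores the best rate in every dimension.

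**Key words.** computer experiment, cross validation, maximum likelihood, squared exponential covariance function, Chebyshev polynomial, fixed domain asymptotics

**AMS subject classifications.** 62M30, 60G15, 41A05, 41A50

## 1. Introduction.

Following [18], the output $f$ of a deterministic computer model is often treated as a Gaussian random field with

$$\operatorname{Cov}(f(x),f(y))=\theta_0\prod_{u=1}^d e^{-t_u(x_u-y_u)^2},\tag{1.1}$$

where $\theta_0$ is a scale parameter and $\theta_u=1/t_u$ is the range in coordinate $u$. The ranges are usually chosen by maximum likelihood (ML) or by leave-one-out cross validation (CV). Since $f$ is not drawn from the model, there are no true values to recover. What matters is which method predicts better and which reports its error more faithfully. The usual argument for CV is that it targets prediction error directly.

Xu and Stein [19] examined this question in exact arithmetic on a $12\times12$ grid. One of their test functions was a sum of two isotropic Gaussians, symmetric in its two arguments. The ML estimates of the ranges were $(0.39,0.39)$. The CV estimates were $(0.19,0.66)$, and gave a prediction error ten times as large. The unequal estimates were left unexplained, and the circumstances that favor each method were left open.

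We settle both matters, on the exponential scale, for such mixtures in any dimension. On a grid, the error at a new input behaves like a *sum* of $d$ one-dimensional errors, whereas a leave-one-out residual behaves like their *product*. A product is small as soon as one factor is small, so CV does best by tuning different coordinates to different components of $f$. For a mixture of Gaussians $e^{-\alpha_j|x-\mu_j|^2}$, with the ranges confined to a compact set, we prove that CV asymptotically minimizes

$$\max_j\,\bigl|(\alpha_j-t_1)(\alpha_j-t_2)\cdots(\alpha_j-t_d)\bigr|.$$

This is Chebyshev's extremal problem. The prediction error is governed instead by $\max_{j,u}|\alpha_j-t_u|$. When there are two or more widths, the two problems have the same solution only if $d=1$.

The closest theoretical work is that of Pramanick and Karvonen [13]. For $d=1$ and a fixed scale, they bound the ML and CV estimates of the range from below when $f$ lies in a reproducing kernel Hilbert space of (1.1). Their designs are arbitrary, but they do not identify finite limits or compare prediction errors. The theorems of [19] concern the scale when $d=1$, the range is fixed and $f$ is a monomial. Scale estimates for finitely smooth covariances are studied in [7, 10], infinite range estimates in [6], and ML under a correctly specified model (1.1) in [9, 14].

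Bachoc [2] proves that CV is asymptotically optimal under misspecification for independent uniform inputs in a growing domain, and remarks that this should generally fail on a grid. Numerical evidence against CV on grids is given in [1], and for clustered inputs in [5]. We know of no earlier limit theorem for the CV estimates of the ranges in (1.1) with a deterministic response and $d\ge2$.

Our proofs use the Cholesky factorization of Loh and Lam [9], and the observation of Platte and Driscoll [12] that Gaussian interpolation with equally spaced centers is polynomial interpolation in another variable. The idea that the Taylor coefficients of $f$ determine the best range appears in [8].

Section 2 gives the exponential rates for a general class of responses. Section 3 applies them to isotropic mixtures and compares the two estimators. Section 4 returns to the example of [19], gives a form of CV that attains the best rate, and shows what can happen when the ranges are unbounded. The proofs are collected in the appendix.

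## 2. Rates on a regular grid.

Let $D=[-\frac12,\frac12]^d$; any other cube reduces to this one by translation and scaling. The levels are $\ell_i=-\frac12+i/m$, $0\le i\le m$, and the vector $\mathbf z$ holds the $n=(m+1)^d$ values of $f$ on $\{\ell_0,\dots,\ell_m\}^d$. Its correlation matrix is $R=R_1\otimes\cdots\otimes R_d$, where $(R_u)_{ik}=e^{-t_u(i-k)^2/m^2}$. Except in section 4.3, $t=(t_1,\dots,t_d)$ is restricted to

$$\mathcal T=[t_-,t_+]^d,\qquad 0<t_-<t_+<\infty .$$

Let $\hat f_t(x)$ be the best linear predictor under the mean zero model (1.1), and let $\theta_0P_t(x)^2$ be its mean squared error under that model. Put

$$\mathrm{ISE}(t)=\int_D(f-\hat f_t)^2\,dx,\qquad \mathrm{ISE}^*=\min_{t\in\mathcal T}\mathrm{ISE}(t),\qquad V(t)=\int_DP_t^2\,dx .$$

For given $t$, the ML estimate of the scale is $\hat\theta_0(t)=\mathbf z^TR^{-1}\mathbf z/n$. An *ML estimate* $\hat t$ is any minimizer over $\mathcal T$ of $\hat\theta_0(t)|R|^{1/n}$.

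For a grid point $x$, let $\varepsilon_x$ be the error in predicting $f(x)$ from the other observations, and let $\theta_0\sigma_x^2$ be its variance under the model. The CV estimate of the scale [1] is $\tilde\theta_0(t)=n^{-1}\sum_x\varepsilon_x^2/\sigma_x^2$. A *CV estimate* $\tilde t$ is any minimizer over $\mathcal T$ of either

$$\sum_x\varepsilon_x^2\qquad\text{or}\qquad\tilde\theta_0(t)\prod_x\sigma_x^{2/n}.\tag{2.1}$$

The first criterion is the one used in [19]. The second is equivalent to the leave-one-out predictive density [16, section 5.4.2] with the scale profiled out. Our limit theorems hold for both.

Let $E_u=\operatorname{diag}(R_u^{-1})^{-1}R_u^{-1}$, acting on the $u$th index of $\mathbf z$. For nonempty $U\subset\{1,\dots,d\}$, put

$$C_U(t)=\Bigl\|\prod_{u\in U}E_u\,\mathbf z\Bigr\|^2 .$$

**Proposition 2.1.** *The first criterion in (2.1) equals $C_{\{1,\dots,d\}}(t)$. If each slice $\{x_u=\ell_i\}$, $0\le i\le m$, is removed in turn and predicted from the rest of the grid, then the sum of the squared errors is $C_{\{u\}}(t)$.*

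*Proof.* See section A.1. ∎

We consider responses of the form

$$f(x)=\sum_{j=1}^p g_j(x)\exp\Bigl(-\sum_{u=1}^d a_{ju}x_u^2\Bigr).\tag{2.2}$$

Here $a_1,\dots,a_p\in\mathbb R^d$ are distinct. Each $g_j$ is an entire function, real on $\mathbb R^d$ and not identically zero, such that $|g_j(x)|\le C\exp(C|x|^{2\kappa})$ on $\mathbb C^d$ for some $\kappa<1$. We may and do take $\kappa\ge\frac12$.

The $g_j$ can be polynomials, exponentials or sinusoids of linear forms, band-limited functions, or sums and products of these. Thus (2.2) includes all finite mixtures of axis-aligned Gaussians with arbitrary centers and weights, as well as the Franke, Hartmann and Branin test functions. Define

$$\Phi_U(t)=\max_j\prod_{u\in U}|t_u-a_{ju}|,\qquad \Phi=\Phi_{\{1,\dots,d\}},$$

$$\mathcal E(t)=\max_{j,u}|t_u-a_{ju}|,\qquad S(t)=\max_j\prod_{u=1}^d\max\Bigl(1,\Bigl|1-\frac{a_{ju}}{t_u}\Bigr|\Bigr).$$

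**Theorem 2.2.** *Let $f$ have the form (2.2), and put $\lambda_m=2/(em)$. The following limits hold uniformly on $\mathcal T$ as $m\to\infty$.*

(a) *$\lambda_m^{-|U|}\,C_U(t)^{1/m}\to\Phi_U(t)$ for every nonempty $U$.*

(b) *$\hat\theta_0(t)^{1/m}\to S(t)$ and $\tilde\theta_0(t)^{1/m}\to\Phi(t)/(t_1\cdots t_d)$.*

(c) *$\lambda_m^{-1}\,\mathrm{ISE}(t)^{1/m}\to\mathcal E(t)$.*

(d) *$\lambda_m^{-1}\,V(t)^{1/m}\to\max_ut_u$.*

*Proof.* See section A.2. ∎

**Corollary 2.3.** *For $f$ of the form (2.2), every limit point of $\tilde t$ minimizes $\Phi$ over $\mathcal T$, and every limit point of $\hat t$ minimizes $(t_1\cdots t_d)^{1/2}S(t)$ over $\mathcal T$.*

*Proof.* See section A.3. ∎

The rates have a simple interpretation. After multiplication by $\exp(\sum t_ux_u^2)$, kriging on the grid is close to polynomial interpolation of degree $m$ in each variable. The $j$th term of (2.2) then has Taylor coefficients of size roughly $\prod_u\{(2|t_u-a_{ju}|)^{k_u}/k_u!\}^{1/2}$. The prediction error is determined by coefficients with *one* index near $m$, and the leave-one-out criterion by coefficients with *every* index near $m$. The likelihood involves the whole box $0\le k_u\le m$.

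The hard part is the uniformity of the lower bounds. A single coefficient or residual can vanish at values of $t$ that depend on $m$, and different terms of (2.2) can cancel. A minimizer would exploit any such accident. Lemma A.1 shows that a window of $o(m/\log m)$ consecutive coefficients in each variable cannot be exponentially smaller than expected.

## 3. Mixtures of isotropic Gaussians.

In this section we assume that $f$ has the form (2.2) with

$$a_j=(\alpha_j,\dots,\alpha_j),\quad 0<a=\alpha_1<\dots<\alpha_p=b,\quad p\ge2,\quad t_-\le\min(a,b/2),\quad t_+\ge b.\tag{3.1}$$

The basic example is a linear combination, with nonzero weights, of the functions $e^{-\alpha_j|x-\mu_j|^2}$. Write $\mathcal A=\{\alpha_1,\dots,\alpha_p\}$.

When $p\ge d$, the *Chebyshev polynomial* of $\mathcal A$ is the unique monic polynomial of degree $d$ with the least maximum modulus on $\mathcal A$. It has simple zeros $a\le c_1<\dots<c_d\le b$. If $p=d$, the zeros are the $\alpha_j$ themselves. If $\mathcal A$ contains the points $\frac{a+b}2+\frac{b-a}2\cos(k\pi/d)$, $0\le k\le d$, they are the classical Chebyshev nodes

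$$c_u=\frac{a+b}2-\frac{b-a}2\cos\frac{(2u-1)\pi}{2d}.\tag{3.2}$$

**Theorem 3.1.** *Assume (3.1), and let $m\to\infty$.*

(a) *$\hat t\to(b/2,\dots,b/2)$.*

(b) *If $p\ge d$, the coordinates of $\tilde t$, arranged in increasing order, converge to $(c_1,\dots,c_d)$.*

(c) *If $p<d$, every limit point of $\tilde t$ has all of $\alpha_1,\dots,\alpha_p$ among its coordinates.*

*Proof.* See section A.4. ∎

The weights and centers of the mixture play no role in these statements. If $p\ge d$ and $f$ is symmetric in its arguments, then for large $m$ each criterion in (2.1) has at least $d!$ minimizers over $\mathcal T$, and none of them has two equal ranges. Ranges estimated by CV on a grid can therefore suggest differences between inputs that enter $f$ in exactly the same way.

**Theorem 3.2.** *Assume (3.1). Then*

$$\lim_{m\to\infty}\Bigl\{\frac{\mathrm{ISE}(\hat t)}{\mathrm{ISE}^*}\Bigr\}^{1/m}=\frac b{b-a},\qquad\liminf_{m\to\infty}\Bigl\{\frac{\mathrm{ISE}(\tilde t)}{\mathrm{ISE}^*}\Bigr\}^{1/m}\ge1+\cos\frac\pi{2d}.\tag{3.3}$$

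*If $p\ge d$, the second sequence converges to*

$$\frac{2\max(c_d-a,\;b-c_1)}{b-a}\le2,\tag{3.4}$$

*which equals $1+\cos(\pi/2d)$ in the case (3.2).*

*Proof.* See section A.4. ∎

Under (3.1), the comparison is thus as follows.

- If $d=1$, CV attains the best exponential rate and is exponentially more accurate than ML.
- If $d\ge2$, CV never attains the best rate.
- If $d\ge2$ and $b/a>1+\sec(\pi/2d)$, ML is exponentially more accurate than CV. The condition $b/a>1+\sqrt2$ suffices in all these dimensions. It holds when the widest Gaussian is at least $1.56$ times as wide as the narrowest.
- If $p\ge d$ and $b/a<2$, CV is exponentially more accurate than ML.

For $p\ge d$ and intermediate values of $b/a$, one compares (3.4) with $b/(b-a)$.

We measure calibration by the ratio of the actual to the reported integrated squared error,

$$\rho(t,\theta_0)=\frac{\mathrm{ISE}(t)}{\theta_0V(t)}.$$

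The CV estimates of the ranges can be combined with either estimate of the scale. The likelihood estimate is the one used in [19].

**Theorem 3.3.** *Assume (3.1). Then $\rho(\hat t,\hat\theta_0(\hat t))^{1/m}\to1$. If $d\ge2$, then*

$$\liminf_{m\to\infty}\rho(\tilde t,\tilde\theta_0(\tilde t))^{1/m}\ge\Bigl(\frac b{b-a}\Bigr)^{d-1}>1,\qquad\limsup_{m\to\infty}\rho(\tilde t,\hat\theta_0(\tilde t))^{1/m}<1 .$$

*Proof.* See section A.4. ∎

So ML reports its integrated error correctly up to a subexponential factor. For $d\ge2$, CV understates it exponentially with one estimate of the scale and overstates it exponentially with the other.

## 4. Consequences for cross validation.

### 4.1. The example of Xu and Stein.

The mixture in [19, equation (4.1)] has $p=d=2$, with

$$a=529\log(400/399)\approx1.324,\qquad b=529\log(100/99)\approx5.317 .$$

By Theorem 3.1, the ML ranges tend to $2/b$, and the CV ranges tend to $1/b$ and $1/a$. That is, CV matches one coordinate to the narrow Gaussian and the other to the wide one. By Theorem 3.2, the ratio of the root integrated squared errors is $\{2(b-a)/b+o(1)\}^{m/2}$. Table 1 compares these statements with the published computation, for which $m=11$.

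**Table 1.** *Asymptotic values and the values computed in [19, Table 1].*

| | Asymptotic | Computed |
|---|---|---|
| ML ranges | $(0.376,\ 0.376)$ | $(0.39,\ 0.39)$ |
| CV ranges | $(0.188,\ 0.755)$ | $(0.19,\ 0.66)$ |
| Root mean squared error, CV over ML | $1.502^{11/2}\approx9.4$ | $10.2$ |

The last row ignores subexponential factors, which our theorems do not control, so its agreement is closer than the theory guarantees. The calibration statistics of [19] average pointwise ratios and are not directly comparable with $\rho$.

### 4.2. Leaving out slices.

Withholding entire rows or columns is an established precaution in evaluating predictors of pairwise data [11]. Here it removes the loss in (3.3). Let $\check t_u$ minimize $C_{\{u\}}$ over $[t_-,t_+]$. Since $C_{\{u\}}$ depends only on $t_u$, this takes $d$ separate scalar searches with matrices of order $m+1$.

**Theorem 4.1.** *For every $f$ of the form (2.2), $\check t_u$ converges to the point of $[t_-,t_+]$ nearest to $\frac12(\min_ja_{ju}+\max_ja_{ju})$. If $p\ge2$, then*

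$$\Bigl\{\frac{\mathrm{ISE}(\check t)}{\mathrm{ISE}^*}\Bigr\}^{1/m}\to1\qquad\text{and}\qquad\Bigl\{\frac{\sum_uC_{\{u\}}(\check t)}{\mathrm{ISE}(\check t)}\Bigr\}^{1/m}\to1 .$$

*Proof.* See section A.5. ∎

Under (3.1) with $d\ge2$, this estimator is exponentially more accurate than both ML and CV. The minimized criterion also measures the error on the right scale. The leave-one-out sum of squares does not. By Theorem 2.2, it is at most $\mathrm{ISE}(t)^{d-o(1)}$ for every $t\in\mathcal T$ when $p\ge2$.

### 4.3. Unbounded ranges.

For the responses (2.2), all the prediction errors compared above tend to zero. Outside this class, and with infinite ranges allowed, the product structure can lead to divergence.

**Proposition 4.2.** *For fixed $m$, the predictor $\hat f_t$ and the criterion $\sum_x\varepsilon_x^2$ extend continuously to $t\in[0,\infty)^d$. Let $d\ge2$ and $f(x)=\sum_u(1+100x_u^2)^{-1}$. Then the minimum of this criterion over $[0,\infty)^d$ is zero for every $m$, and $\sup_D|f-\hat f_t|\to\infty$ along every sequence of minimizers.*

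*Proof.* See section A.6. ∎

The proof also shows that the restriction $t_->0$ cannot simply be dropped from Theorem 3.1. If $f$ is even in $x_u$ and $m$ is odd, then $\sum_x\varepsilon_x^2\to0$ as $t_u\to0$.

## 5. Conclusions.

On a regular grid in two or more dimensions, leave-one-out CV for the model (1.1) minimizes a product of one-dimensional errors. For isotropic Gaussian mixtures with enough distinct widths, this places the inverse ranges at the zeros of a Chebyshev polynomial and costs an exponential factor in accuracy. ML pays a different exponential factor, which is smaller when the widths are sufficiently varied, and it is calibrated on the exponential scale. Leaving out slices pays neither factor.

The limit theorems require equally spaced levels, a known mean, no nugget and a compact parameter set. The class (2.2) excludes cross terms in the exponent, so the trig-exponential function of [19] is not covered. Functions with complex singularities presumably call for ranges that shrink with $m$, and we have not analyzed the estimators in that regime.

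## Appendix A. Proofs of statements in sections 2–4.

Below, $c$ and $C$ are positive constants that may change from line to line and do not depend on $m$ or on $t\in\mathcal T$. The symbols $O$, $o$ and $\asymp$ are uniform on $\mathcal T$. We begin with four lemmas.

**Lemma A.1.** *Let $\frac12\le\kappa<1$ and $N=\lceil m^{(1+\kappa)/2}\rceil$. Along a sequence $m\to\infty$, let*

$$H(y)=\sum_{j=1}^pG_j(y)\exp\Bigl(m\sum_{u=1}^rb_{ju}y_u^2\Bigr),$$

*where $G_j$ and $b_j\in\mathbb R^r$ may depend on $m$. Assume the following.*

(i) *The $b_j$ converge to distinct limits $b_j^*$.*

(ii) *For each $K>1$ and all large $m$, $G_j$ is holomorphic and $\log|G_j|\le C_Km^\kappa$ on $\{y:1/K\le|y_u|\le K\text{ for all }u\}$.*

(iii) *For each $j$, $\log|G_j|\ge-Cm^\kappa$ at some point of the torus $|y_1|=\dots=|y_r|=1$.*

*Put $\Phi^*=\max_j\prod_u|b_{ju}^*|$. Then the Laurent coefficients $H_k$ of $H$ satisfy*

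$$\max_{k\in[m-2pN,\,m]^r}|H_k|^{2/m}\ge(2e)^r\Phi^*-o(1).$$

*Proof.* Assume $\Phi^*>0$. Call a polynomial $Q$ admissible if its degree in each variable is at most $2pN$ and the moduli of its coefficients sum to at most $e^{CN}$. Put

$$T_j=\frac1{(2\pi i)^r}\oint G_j(y)Q(y)\prod_ue^{mb_{ju}y_u^2}\,y_u^{-m}\,\frac{dy_u}{y_u}.$$

Then $\sum_jT_j$ is a combination of the $H_k$ in the stated window, with the coefficients of $Q$ as weights. Since $N=o(m)$, it suffices to find an admissible $Q$ with $|\sum_jT_j|^{2/m}\ge(2e)^r\Phi^*-o(1)$.

*Step 1: the leading terms.* Call $j$ leading if $\prod_u|b_{ju}^*|=\Phi^*$. Integration over the torus $|y_u|^{-2}=2(|b_{ju}^*|+\eta)$ gives

$$|T_j|\le e^{o(m)}\prod_u\{2e(|b_{ju}^*|+\eta)\}^{m/2}$$

for each $\eta>0$. Hence the terms that are not leading are exponentially negligible.

For leading $j$, put $M_j=\prod_u(2e|b_{ju}|)^{m/2}$ and $s_{ju}=(2b_{ju})^{-1/2}$, with either choice of root. The $s_{ju}$ are bounded and bounded away from zero. For each $m$, relabel the terms so that $j=1$ is leading and $M_1$ is the largest $M_j$. Then $M_1^{2/m}\to(2e)^r\Phi^*$. The substitution $y_u=s_{ju}w_u$ turns $\prod_ue^{mb_{ju}y_u^2}y_u^{-m}$ into a constant of modulus $M_j$ times $\prod_u\psi(w_u)^m$, where

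$$\psi(w)=w^{-1}e^{(w^2-1)/2}.$$

*Step 2: the contour.* On the unit circle, $|\psi(w)|=\exp(-|w^2-1|^2/4)$. Near $w=1$ we have $\log\psi(w)=(w-1)^2+O(|w-1|^3)$. So there is a local holomorphic coordinate $w(\xi)=1+i\xi+O(\xi^2)$ with $\psi(w(\xi))=e^{-\xi^2}$.

For a small fixed $\xi_0$, replace a short arc of the circle by $\Gamma_0=w([-\xi_0,\xi_0])$, joined to the circle by radial segments. These segments have length $O(\xi_0^2)$, so $\log|\psi|=-\xi_0^2+O(\xi_0^3)<0$ on them. The resulting contour $\Gamma$ does not depend on $m$, and

$$|\psi(w)|\le\exp(-c|w^2-1|^2),\qquad w\in\Gamma.\tag{A.1}$$

We integrate each leading term over $w\in\Gamma^r$.

*Step 3: the polynomial.* For each leading $j\ne1$, choose $u(j)$ with $b^*_{j,u(j)}\ne b^*_{1,u(j)}$. Let $B$ be the multiple of

$$\prod_u(y_u+s_{1u})\prod_{j\ne1\text{ leading}}\bigl(y_{u(j)}^2-s_{j,u(j)}^2\bigr)$$

that equals $1$ at $s_1=(s_{11},\dots,s_{1r})$. Its coefficients are bounded. With $y_u=s_{1u}w(\xi_u)$, put

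$$Y(\xi)=G_1(y)B(y)^N\prod_u\frac{w'(\xi_u)}{w(\xi_u)},\qquad Y^*(\xi)=\overline{Y(\bar\xi)}.$$

As a function of $y$, $Y^*$ is holomorphic and bounded by $e^{CN}$ on a polydisc of fixed radius about $s_1$. Let $Q_1$ be its Taylor polynomial at $s_1$ of total degree $N-1$, and let $Q=B^NQ_1$. By Cauchy's estimates, $Q$ is admissible. If $\xi_0$ is small enough, the same estimates give

$$|Q_1(y)-\overline{Y(\xi)}|\le e^{CN}|\xi|^N,\qquad\xi\in[-\xi_0,\xi_0]^r.\tag{A.2}$$

For leading $j\ne1$, we have $|B|\le C|w_{u(j)}^2-1|$ on the contour for $T_j$. On the contour for $T_1$, if some $w_u\notin\Gamma_0$, then $|B|\le C|w_u+1|\le C|w_u^2-1|$. By (A.1) and (A.2), each of these contributions, and also the error from replacing $Q_1$ by $\overline Y$ on $\Gamma_0^r$, is at most

$$M_1e^{CN}\sup_{s>0}s^Ne^{-cms^2}\le M_1e^{CN}(N/m)^{N/2}\le M_1e^{-cN\log m}.$$

Therefore

$$\Bigl|\sum_jT_j\Bigr|\ge M_1\Bigl\{(2\pi)^{-r}\int_{[-\xi_0,\xi_0]^r}|Y(\xi)|^2e^{-m|\xi|^2}d\xi-Ce^{-cN\log m}\Bigr\}.\tag{A.3}$$

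*Step 4: the main term.* On the cube $|\xi_u|\le1/m$, the integrand in (A.3) is at least $c|G_1(y)|^2$. Fix an annulus $1/K<|y|<K$ that contains the unit circle and the arcs $s_{1u}w([-1/m,1/m])$ within a fixed compact subset.

Each arc has logarithmic capacity at least $c/m$. The Green potential in the annulus of its equilibrium measure is thus at most $C\log m$ everywhere, and it is at least $c$ on the unit circle. Hence the harmonic measure of the arc, seen from the unit circle, is at least $c/\log m$.

Start at the point given by (iii), and apply the two-constants theorem [15, section 4.3] to $\log|G_1|-C_Km^\kappa\le0$ in one variable after another. This yields a point of the cube at which

$$\log|G_1|\ge-Cm^\kappa(\log m)^r .$$

The gradient of $G_1$ on the cube is at most $e^{Cm^\kappa}$, by Cauchy's estimates. So the integral in (A.3) is at least $\exp\{-Cm^\kappa(\log m)^r\}=e^{-o(N)}$. Thus $|\sum_jT_j|\ge M_1e^{-o(N)}$. ∎

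We next introduce the change of variable of [12]. In one dimension, put

$$\varphi(x)=\frac m{2t}(e^{2tx/m}-1),\qquad W(x)=e^{t(x^2+x)}.$$

The function $W(x)e^{-t(x-\ell_i)^2}$ is a constant multiple of $e^{2tix/m}$, which is a polynomial of degree $i$ in $\varphi(x)$. Hence kriging from $\ell_0,\dots,\ell_{k-1}$ amounts to polynomial interpolation of $F=(Wf)\circ\varphi^{-1}$ at the nodes $\zeta_i=\varphi(\ell_i)$. In terms of divided differences, its error at $x$ is

$$W(x)^{-1}\,F[\zeta_0,\dots,\zeta_{k-1},\varphi(x)]\,\prod_{i<k}\{\varphi(x)-\zeta_i\}.\tag{A.4}$$

On $[-\frac12,\frac12]$, for large $m$, we have $W\asymp1$, $|\varphi|\le1$ and $\varphi'=1+O(1/m)$. So for $k\le m+1$, the modulus of (A.4) is $\asymp|F[\cdots]|\prod_{i<k}|x-\ell_i|$.

In $d$ dimensions, given $U$, fix the remaining coordinates at a value $x'\in[-\frac12,\frac12]^{U^c}$. Let $F_U(\zeta)$, $\zeta\in\mathbb C^U$, be obtained from $f$ by this transformation in each coordinate of $U$. Collect the terms of (2.2) that have the same $(a_{ju})_{u\in U}$, by setting

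$$g_{U,j}(x)=\sum_{i:\ a_{iu}=a_{ju}\text{ for all }u\in U}g_i(x)\exp\Bigl(-\sum_{u\notin U}a_{iu}x_u^2\Bigr).$$

For fixed $K$ and $|\zeta_u|\le K\sqrt m$, the point $x_u=\varphi^{-1}(\zeta_u)$ satisfies $x_u=\zeta_u+O(|\zeta_u|^2/m)$. So $x_u^2-\zeta_u^2=O(\sqrt m)$, and on this polydisc

$$F_U(\zeta)=\sum_jg_{U,j}(x)\,e^{h_j(\zeta)}\exp\Bigl\{\sum_{u\in U}(t_u-a_{ju})\zeta_u^2\Bigr\}.\tag{A.5}$$

The sum has one term for each group, and the $h_j$ are holomorphic and $O(\sqrt m)$.

No sum of the form (2.2) vanishes identically. To see this, multiply it by $\exp(s\sum x_u^2)$ with $s>\max a_{ju}$, and apply Lemma A.1 with $G_j(y)=g_j(\sqrt m\,y)$; condition (iii) holds by the maximum principle. Hence there is an open set $\mathcal O\subset D$ on which $f$ and all the $g_{U,j}$ are bounded away from zero.

Put $J=\lceil m^{(3+\kappa)/4}\rceil$, so that $N=o(J)$ and $J\log m=o(m)$. Suppose a sequence of nodes in $[-1,1]$, indexed from $0$, is given for each $u\in U$. Let $\Delta_kF_U$ be the mixed divided difference that uses nodes $0,\dots,k_u$ in coordinate $u$.

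**Lemma A.2.** *Let $U$ be nonempty. The following bounds hold uniformly in $t$, $x'$ and the nodes.*

(a) *Fix $\eta>0$ and put $\beta_{ju}=|t_u-a_{ju}|+\eta$. For $0\le k_u\le m+1$,*

$$|\Delta_kF_U|^2\le e^{o(m)}\max_j\prod_{u\in U}\frac{(2\beta_{ju})^{k_u}}{k_u!}.$$

(b) *If $x'$ is the projection of a point of $\mathcal O$ and $m\le m'\le m+J+1$, then*

$$\max_{k\in[m'-J,\,m']^U}|\Delta_kF_U|^{2/m}\ge(2e/m)^{|U|}\{\Phi_U(t)-o(1)\}.$$

*Proof.* Let $\omega_{u,k}$ be the monic polynomial whose zeros are nodes $0,\dots,k$ of coordinate $u$. Then

$$\Delta_kF_U=\frac1{(2\pi i)^{|U|}}\oint\frac{F_U(\zeta)\,d\zeta}{\prod_u\omega_{u,k_u}(\zeta_u)}.$$

For (a), integrate the $j$th term of (A.5) over the torus $|\zeta_u|^2=k_u'/(2\beta_{ju})$, where $k_u'=\max(k_u,\sqrt m)$. There $|\omega_{u,k_u}|\ge|\zeta_u|^{k_u+1}e^{-C\sqrt m}$. The squared modulus of the integral is thus at most

$$e^{Cm^\kappa}\prod_ue^{k_u'}(2\beta_{ju}/k_u')^{k_u},$$

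and Stirling's formula gives (a).

For (b), by compactness it suffices to consider an arbitrary sequence of choices along which $t$ converges. Apply Lemma A.1, with $m'$ in place of $m$ and $\zeta=\sqrt{m'}\,y$, to

$$H(y)=F_U(\zeta)\prod_{u\in U}\frac{\zeta_u^{m'+1}}{\omega_{u,m'}(\zeta_u)}.$$

The logarithm of the modulus of the last product is $O(\sqrt m)$ on each fixed product of annuli in $y$. So (A.5) gives (i) and (ii). Condition (iii) follows from the definition of $\mathcal O$ and the maximum principle for $g_{U,j}$ on the polydisc $|\zeta_u|\le\sqrt{m'}$. The lemma supplies $l\in[0,J]^U$ such that

$$\Bigl|\frac1{(2\pi i)^{|U|}}\oint F_U(\zeta)\prod_u\frac{\zeta_u^{l_u}}{\omega_{u,m'}(\zeta_u)}\,d\zeta\Bigr|^{2/m}\ge(2e/m)^{|U|}\{\Phi_U(t)-o(1)\}.$$

Here we used $J\log m=o(m)$ to replace $m'$ by $m$.

Newton's formula, with the nodes taken in reverse order, writes $\zeta^l/\omega_{u,m'}$ as a combination of the functions $1/\omega_{u,m'-i}$, $0\le i\le l$. The coefficients are divided differences of $\zeta^l$ on $[-1,1]$, and so are bounded by $\binom li$. The integral is therefore at most $2^{J|U|}$ times the largest $|\Delta_kF_U|$ in the window, which proves (b). ∎

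In one dimension, with $q=e^{-2t/m^2}$, the factorization of [9] (see also [19, equation (2.3)]) is $R^{-1}=\Lambda^T\operatorname{diag}(1/v_k)\Lambda$. Here $\Lambda$ is unit lower triangular, and

$$v_k=\prod_{l=1}^k(1-q^l),\qquad\Lambda_{ki}=(-q^{1/2})^{k-i}\frac{v_k}{v_iv_{k-i}},\qquad0\le i\le k\le m.$$

The entry $(\Lambda\mathbf z)_k$ is the error in predicting $f(\ell_k)$ from $\ell_0,\dots,\ell_{k-1}$. Put $\pi_k=k!\,(2/m^2)^k$. Since $1-q^l=(2tl/m^2)\{1+O(1/m)\}$,

$$v_k\asymp\pi_kt^k,\qquad|\Lambda_{ki}|\asymp\binom ki,\qquad\frac{\pi_m}{\pi_k}\le\Bigl(\frac2m\Bigr)^{m-k}.\tag{A.6}$$

Also, $\pi_k^{1/m}\sim\lambda_m$ uniformly for $m-J\le k\le m$.

In $d$ dimensions, let $I_k^U(x')$ be the entries of $\prod_{u\in U}\Lambda_u\mathbf z$. They are indexed by $k\in\{0,\dots,m\}^U$ and a grid point $x'$ in the other coordinates.

**Lemma A.3.** *With $\beta_{ju}$ as in Lemma A.2,*

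$$I_k^U(x')^2\le e^{o(m)}\max_j\prod_{u\in U}\pi_{k_u}\beta_{ju}^{k_u}\quad\text{for all }k,x',\tag{A.7}$$

$$\max_{x'}\ \max_{k\in[m-J,\,m]^U}|I_k^U(x')|^{2/m}\ge\lambda_m^{|U|}\{\Phi_U(t)-o(1)\}.\tag{A.8}$$

*Proof.* By (A.4), $|I_k^U(x')|\asymp|\Delta_kF_U|\prod_{u\in U}k_u!/m^{k_u}$, with nodes $\varphi(\ell_i)$. For large $m$, the set $\mathcal O$ contains a grid point. Apply Lemma A.2, noting that $(k!/m^k)^{2/m}\to e^{-2}$ in the window. ∎

**Lemma A.4.** *Let $p\ge\max(d,2)$, and let $T$ be the Chebyshev polynomial of degree $d$ of $\mathcal A$. Its zeros are simple and lie in $[a,b]$. Moreover, $|T(a)|=\max_{\mathcal A}|T|$ and*

$$c_d-a\ge\frac{b-a}2\Bigl(1+\cos\frac\pi{2d}\Bigr).$$

*Proof.* For $p=d$, we have $T(y)=\prod_j(y-\alpha_j)$ and the claims are clear. Let $p>d$, and rescale so that $a=-1$ and $b=1$. Put $M=\max_{\mathcal A}|T|>0$. By the alternation theorem [3, Chapter 3], $T$ is unique, and is characterized by the existence of points $y_0<\dots<y_d$ in $\mathcal A$ with $T(y_i)=(-1)^{d-i}M$. Thus $T$ has one zero in each $(y_{i-1},y_i)$, and $|T|>M$ outside $[y_0,y_d]$. It follows that $y_0=-1$ and $y_d=1$.

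Let $T_d(y)=\cos(d\arccos y)$ and $Z=T/M-T_d$. Then $Z(y_d)=0$ and $(-1)^{d-i}Z(y_i)\ge0$ for $i<d$. On $(y_{d-1},y_d)$, the $i$th Lagrange basis polynomial for the nodes $y_0,\dots,y_d$ has sign $(-1)^{d-1-i}$ when $i<d$. Hence $Z\le0$ on that interval, and $T_d\ge T/M>0$ on $(c_d,1]$. So the largest zero $\cos(\pi/2d)$ of $T_d$ is at most $c_d$. ∎

### A.1. Proof of Proposition 2.1.

By [4], $\varepsilon_x=(R^{-1}\mathbf z)_x/(R^{-1})_{xx}$ and $\sigma_x^2=1/(R^{-1})_{xx}$. Both $R^{-1}$ and its diagonal are Kronecker products, which gives the first claim.

Removing a slice leaves a product design, so the predictor is a tensor product of one-dimensional predictors. At a point of the slice, the factors in the coordinates other than $u$ are evaluated at observed levels, where they interpolate. The error is therefore the one-dimensional leave-one-out error along the line in direction $u$; compare [19, Proposition A.10]. ∎

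### A.2. Proof of Theorem 2.2.

*Part (a) and the limit for $\tilde\theta_0$.* In one dimension, (A.6) gives

$$\gamma_i:=v_m(R^{-1})_{ii}=\sum_{k\ge i}\Lambda_{ki}^2\frac{v_m}{v_k}\asymp\binom mi^2,\qquad\sigma_i^2=\frac{v_m}{\gamma_i}.\tag{A.9}$$

The residual matrix factors as $E=X\Lambda$, where $X$ is upper triangular with

$$X_{ik}=\gamma_i^{-1}\Lambda_{ki}\,v_m/v_k .$$

Both $|X_{ik}|$ and $\gamma_i^{1/2}|X_{ik}|$ are at most $Cv_m/v_k$. For $\beta\ge\eta$ and large $m$,

$$\Bigl(\frac{v_m}{v_k}\Bigr)^2\pi_k\beta^k\le C\pi_m\beta^m\Bigl(\frac{2t^2}{m\beta}\Bigr)^{m-k}\le C\pi_m\beta^m .$$

Apply this in each coordinate of $U$ and use (A.7). All sums have polynomially many terms, so

$$C_U(t)\le e^{o(m)}\,\pi_m^{|U|}\max_j\prod_{u\in U}\beta_{ju}^m .$$

The bound for $\gamma_i^{1/2}|X_{ik}|$ shows that the same estimate, with $U=\{1,\dots,d\}$, holds for $\tilde\theta_0(t)\prod_uv_m(t_u)$. Letting $\eta\to0$ gives the upper bounds.

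For the lower bounds, let $X_0$ be the block of $X$ with $i,k\in[m-J,m]$. Since $X$ is upper triangular, the residuals in this window are obtained by applying $X_0$ to the entries of $\Lambda\mathbf z$ in the same window.

The corresponding block of $\Lambda$ is unit triangular with $|\Lambda_{ki}|\le Cm^{k-i}$. By back substitution, the $(k,i)$ entry of its inverse is at most $\{(C+1)m\}^{k-i}$ in modulus. In the window we also have $\gamma_i\le Cm^{2J}$, and $v_k/v_m\le(Cm)^J$ because $t\ge t_-$. Hence

$$\|X_0^{-1}\|\le e^{O(J\log m)}=e^{o(m)} .$$

Using this in each coordinate of $U$, we obtain the lower bound in (a) from (A.8). Finally, $\gamma_i\ge c$ gives

$$n\,\tilde\theta_0(t)\prod_uv_m(t_u)\ge c\,C_{\{1,\dots,d\}}(t).$$

Since $v_m(t_u)^{1/m}\sim\lambda_mt_u$, the limit for $\tilde\theta_0$ follows.

*The limit for $\hat\theta_0$.* With $U=\{1,\dots,d\}$, (A.6) and (A.7) give

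$$\mathbf z^TR^{-1}\mathbf z=\sum_k\frac{(I_k^U)^2}{\prod_uv_{k_u}(t_u)}\le e^{o(m)}\max_j\prod_u\max(1,\beta_{ju}/t_u)^m ,$$

which is the upper bound.

Deleting observations cannot increase $\mathbf z^TR^{-1}\mathbf z$. For any nonempty $U$, keep only the observations whose coordinates outside $U$ equal $x'$. Then

$$\mathbf z^TR^{-1}\mathbf z\ge I_k^U(x')^2\Big/\prod_{u\in U}v_{k_u}(t_u),$$

and (A.8) gives $\hat\theta_0(t)^{1/m}\ge\Phi_U(t)/\prod_{u\in U}t_u-o(1)$. Keeping a single observation in $\mathcal O$ gives $\hat\theta_0(t)^{1/m}\ge1-o(1)$. The largest of these lower bounds is $S(t)-o(1)$.

*Part (c).* Let $\Pi_u$ denote one-dimensional kriging in coordinate $u$. Then

$$f-\hat f_t=\sum_{U\ne\emptyset}(-1)^{|U|+1}e_U,\qquad e_U=\prod_{u\in U}(I-\Pi_u)f .$$

Let $\delta(s)$ be the distance from $s\in[-\frac12,\frac12]$ to the nearest level. Then $\prod_i|s-\ell_i|\le\delta(s)\,m!/m^m$. So (A.4) and Lemma A.2(a) give, uniformly on $D$,

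$$e_U(x)^2\le\bigl[\lambda_m^{|U|}\{\Phi_U(t)+o(1)\}\bigr]^m\prod_{u\in U}\delta(x_u)^2 .\tag{A.10}$$

Since $\lambda_m\to0$ and $\mathcal E=\max_u\Phi_{\{u\}}$, this proves the upper bound.

For the lower bound, we may suppose that $\mathcal E(t)$ is bounded away from zero. Choose $u$ with $\Phi_{\{u\}}(t)=\mathcal E(t)$, and let $x'$ be the projection of a point of $\mathcal O$ on the other coordinates. For $\tau\in[0,1]$, put

$$s_l=\ell_0+\frac1{4m}+\frac{l+\tau}{2m(J+1)},\qquad0\le l\le J .$$

These points lie in the middle half of the first cell, where $\prod_i|s-\ell_i|\ge m!/(16m^{m+2})$.

Apply Lemma A.2(b) with $m'=m+J+1$ and the nodes $\zeta_0,\dots,\zeta_m,\varphi(s_0),\dots,\varphi(s_J)$. The divided differences in its window are divided differences of the function $F_{\{u\}}[\zeta_0,\dots,\zeta_m,\,\cdot\,]$ at the points $\varphi(s_l)$. These points are at least $c/m^2$ apart, so each such divided difference is at most $e^{O(J\log m)}$ times the largest modulus of that function at them. By (A.4),

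$$\max_le_{\{u\}}(s_l,x')^2\ge\{\lambda_m\mathcal E(t)\}^me^{-o(m)},$$

uniformly in $\tau$ and $x'$. Summing over $l$ and integrating over $\tau$ gives

$$\int_{-1/2}^{1/2}e_{\{u\}}(s,x')^2\,ds\ge\{\lambda_m\mathcal E(t)\}^me^{-o(m)}.\tag{A.11}$$

This completes the proof when $d=1$.

For $d\ge2$, fix $\eta>0$ and a grid point well inside $\mathcal O$. Let $x'$ range over the cube of half-width $e^{-\eta m}$ about its projection. Every nonempty $U\ne\{u\}$ contains a coordinate other than $u$. By (A.10), the corresponding $e_U^2$ is at most $\{\lambda_m\mathcal E(t)\}^me^{-2\eta m+o(m)}$ for these $x'$. The triangle inequality and (A.11) then give

$$\mathrm{ISE}(t)\ge\{\lambda_m\mathcal E(t)\}^me^{-(d-1)\eta m-o(m)} .$$

Let $\eta\to0$.

*Part (d).* We have $1-P_t(x)^2=\prod_u\{1-P_{t_u}(x_u)^2\}$, so $P_t^2$ lies between the maximum and the sum of the one-dimensional variances. It therefore suffices to take $d=1$. Then $P_t(x)$ is the largest interpolation error at $x$ over the unit ball of the reproducing kernel Hilbert space of $e^{-t(x-y)^2}$.

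A function $g$ in this ball is entire, and the Cauchy–Schwarz inequality gives $|g(x)|\le e^{2t(\operatorname{Im}x)^2}$. Hence $|(Wg)\circ\varphi^{-1}(\zeta)|\le\exp(t|\zeta|^2+C\sqrt m)$ for $|\zeta|\le K\sqrt m$. The contour estimate in Lemma A.2(a), with $\beta=t$, now gives $P_t(x)^2\le e^{o(m)}\pi_mt^m$.

Conversely, for fixed $0<\eta<t_-$, the function $e^{-\eta x^2}$ has bounded norm in these spaces as $t$ ranges over $[t_-,t_+]$. Part (c), applied to this function, gives $\lambda_m^{-1}V(t)^{1/m}\ge t-\eta-o(1)$. Let $\eta\to0$. ∎

### A.3. Proof of Corollary 2.3.

If functions converge uniformly on a compact set to a continuous limit, then every limit point of their minimizers minimizes the limit. For the first criterion in (2.1), the claim thus follows from Proposition 2.1 and Theorem 2.2(a).

By (A.6) and (A.9), there are constants $K_m$ and $K_m'$, independent of $t$, such that

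$$\prod_x\sigma_x^{2/n}\asymp K_m\prod_ut_u^m,\qquad|R|^{1/n}=\prod_u\prod_{k=0}^mv_k(t_u)^{1/(m+1)}\asymp K_m'\prod_ut_u^{m/2}.$$

The other two claims follow from Theorem 2.2(b) on taking $m$th roots. ∎

### A.4. Proofs of Theorems 3.1–3.3.

*Theorem 3.1.* For $\alpha>0$, the quantity $\max(1,|1-\alpha/t_u|)=\max(1,\alpha/t_u-1)$ is nondecreasing in $\alpha$. Hence

$$S(t)=\prod_u\max(1,\;b/t_u-1).$$

The function $s^{1/2}\max(1,b/s-1)$ is strictly decreasing on $(0,b/2]$ and strictly increasing afterwards. With Corollary 2.3, this gives (a).

Next, $\Phi(t)$ is the maximum modulus on $\mathcal A$ of the monic polynomial with zeros $t_1,\dots,t_d$. If $p\ge d$, the unique extremal polynomial has all its zeros in $[a,b]\subset[t_-,t_+]$. So the minimizers of $\Phi$ are exactly the permutations of $(c_1,\dots,c_d)$. If $p<d$, the minimum is zero, and it is attained exactly when each $\alpha_j$ is a coordinate of $t$. Corollary 2.3 gives (b) and (c).

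*Theorem 3.2.* Under (3.1),

$$\mathcal E(t)=\max\bigl(\max_ut_u-a,\ b-\min_ut_u\bigr).$$

Its minimum over $\mathcal T$ is $(b-a)/2>0$. By Theorem 2.2(c), $\{\mathrm{ISE}(t)/\mathrm{ISE}^*\}^{1/m}\to2\mathcal E(t)/(b-a)$ uniformly.

At the limit of $\hat t$ we have $\mathcal E=b/2$. If $p\ge d$, every limit point of $\tilde t$ has $\mathcal E=\max(c_d-a,b-c_1)\le b-a$. This gives (3.4), and Lemma A.4 gives the inequality in (3.3). Equality in the case (3.2) follows by substitution. If $p<d$, every limit point has both $a$ and $b$ among its coordinates, so $\mathcal E\ge b-a$.

*Theorem 3.3.* By Theorem 2.2,

$$\rho(t,\hat\theta_0(t))^{1/m}\to\frac{\mathcal E(t)}{S(t)\max_ut_u}$$

uniformly. The right side equals $1$ at $(b/2,\dots,b/2)$.

Let $d\ge2$, and let $t$ minimize $\Phi$, with $t_1\le\dots\le t_d$. Then $t_1<t_d$, so

$$t_d-a<t_dS(t)\qquad\text{and}\qquad b-t_1\le t_1S(t)<t_dS(t).$$

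Thus the limit is less than $1$ on the compact set of minimizers of $\Phi$. This proves the assertion about $\hat\theta_0(\tilde t)$.

If $p\le d$, then $\Phi(\tilde t)\to0$. Hence $\tilde\theta_0(\tilde t)^{1/m}\to0$ and $\rho(\tilde t,\tilde\theta_0(\tilde t))^{1/m}\to\infty$. If $p>d$, Lemma A.4 gives $\min\Phi=\prod_u(c_u-a)>0$, and $\rho(\tilde t,\tilde\theta_0(\tilde t))^{1/m}$ tends to

$$\frac{\max(c_d-a,\,b-c_1)}{c_d}\prod_{u=1}^d\frac{c_u}{c_u-a}\ \ge\ \prod_{u=1}^{d-1}\frac{c_u}{c_u-a}\ \ge\ \Bigl(\frac b{b-a}\Bigr)^{d-1}.\qquad∎$$

### A.5. Proof of Theorem 4.1.

The function $\Phi_{\{u\}}=\max_j|t_u-a_{ju}|$ has a unique minimizer on $[t_-,t_+]$, namely the stated point. By Theorem 2.2(a), $\check t_u$ converges to it. The limit of $\check t$ minimizes every $\Phi_{\{u\}}$, and hence minimizes their maximum $\mathcal E$. If $p\ge2$, this minimum is positive, because the $a_j$ are distinct. Both limits now follow from Theorem 2.2(a) and (c). ∎

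### A.6. Proof of Proposition 4.2.

As $t_u\to0$ with $m$ fixed, $\varphi(x)\to x$ and $W\to1$. So $\Pi_u$ tends to polynomial interpolation at the levels. Also $\Lambda_{ki}\to(-1)^{k-i}\binom ki$, and $v_m/v_k\to0$ for $k<m$. From $E_u=X\Lambda$ we obtain

$$(E_uy)_i\to(-1)^{m-i}\binom mi^{-1}\sum_{l=0}^m(-1)^{m-l}\binom mly_l .$$

This proves the continuous extension. The limiting operator annihilates constant vectors, and it annihilates all symmetric vectors when $m$ is odd.

For $d\ge2$, each summand of $f$ is constant in some coordinate, so the criterion vanishes at $t=0$. It is positive on $(0,\infty)^d$, where the $E_u$ are invertible. Every minimizer therefore has $t_u=0$ for some $u$. On a grid line in direction $u$, $f-\hat f_t$ is then the error of polynomial interpolation of $(1+100s^2)^{-1}$ at $m+1$ equally spaced points of $[-\frac12,\frac12]$. This is Runge's example [17], for which the maximum error tends to infinity. ∎
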